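# Counting the Polynomial Pieces of Rank-$r$ Randomised Horn Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a ratio of Vandermonde determinants, the eigenvalue density of a randomised Horn problem is piecewise polynomial. At rank 1 it has a single piece, both for sums of Hermitian matrices and for products of positive definite or unitary matrices. We determine how quickly this simplicity is lost at higher rank. In all three settings, for fixed $r$ and every $n\times n$ perturbation of rank $r$, the largest number of distinct pieces over all simple spectra of the other matrix is $\big(4\cos^2\frac{\pi}{r+2}\big)^{n^2+O(n^2/\log n)}$. Hence, for $r\ge2$, a formula that covers all these spectra and is built from analytic functions and step functions of affine forms needs exponentially many step functions. Maximising over both spectra, we find the leading exponent for every rank $1\le r\le n$. We also show that the Littlewood–Richardson coefficients of $\mathrm U(n)$ are described by $2^{(9+o(1))n^2}$ distinct polynomials.

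## 1 Introduction and Main Results

Horn [1] asked which spectra are possible for a sum of two Hermitian matrices with prescribed eigenvalues. By the work of Klyachko and of Knutson and Tao, the answer is a convex polytope; see [2]. When the eigenvectors are Haar distributed, one may also ask for the probability density on this polytope [3]. We consider three versions of this question. Let $a,b$ be real diagonal $n\times n$ matrices and let $V\in\mathrm U(n)$ be Haar distributed.

- **(i)** Sum on $\mathrm{Herm}(n)$: $C=a+VbV^\dagger$, with eigenvalues $c$.
- **(ii)** Product on $\mathrm{Herm}_+(n)$: $C=e^{a/2}Ve^{b}V^\dagger e^{a/2}$, with eigenvalues $e^{c}$.
- **(iii)** Product on $\mathrm U(n)$: $C=e^{ia}Ve^{ib}V^\dagger$, with eigenvalues $e^{ic}$.

We always assume that $a_1>\dots>a_n$ and that $b$ is not a multiple of the identity. In case (iii) the entries of $a$ and $b$ lie in $(-\pi,\pi]$. The *rank* $r$ is the number of non-zero entries of $b$. The vector $c$ is taken in
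$$\mathcal C=\{c_1>\dots>c_n,\ \operatorname{tr}c=\operatorname{tr}a+\operatorname{tr}b\},\tag{1}$$
with the additional condition $c_1-c_n<2\pi$ in case (iii). Let $\Delta(x)=\prod_{j<k}(x_j-x_k)$, and let $D(x)$ be $\Delta(x)$, $\Delta(e^x)$ or $\Delta(e^{ix})$ in the respective cases. The density of $c$ has the form
$$p(c)=\mathrm{const}(b)\,\frac{D(c)}{D(a)}\,\mathcal J(c),\tag{2}$$
where the *volume function* $\mathcal J$ is piecewise polynomial; see [4, 5] and Lemma 4 below.

Zhang, Kieburg and Forrester [6], extending [7, 8], evaluated (2) for $r=1$ in all three cases. There $\mathcal J$ is constant on an interlacing polytope, and it can be written as one determinant of $n^2$ step functions. They observe that their method does not reach general $b$. Our aim is to measure the obstruction.

Let $\mathcal N(a,b)$ be the number of distinct non-zero polynomials that agree with $\mathcal J$ on some open subset of $\mathcal C$. Thus $\mathcal N=1$ at rank 1. Put
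$$\lambda_r=2\cos\frac{\pi}{r+2},$$
so that $\lambda_r^2=1,\ 2,\ 2.618\ldots,\ 3$ for $r=1,2,3,4$, and $\lambda_r^2\to4$.

**Theorem 1 (Number of Pieces at Rank $r$).** *The following hold in each of the cases (i), (ii) and (iii).*

1. *(Upper bound) For all $a$ and all $b$ of rank $r$, with an absolute implied constant,*
$$\log\mathcal N(a,b)\le n^2\log\lambda_r^2+nr\log2+O(n\log n).\tag{3}$$

2. *(Fixed rank) Fix $r$ and let $n$ be sufficiently large. For every $b$ of rank $r$ there is a non-empty open set of $a$ on which*
$$\log\mathcal N(a,b)\ge n^2\log\lambda_r^2-O(n^2/\log n).\tag{4}$$
*The implied constant depends only on $r$.*

3. *(Arbitrary rank) Uniformly in $1\le r\le n$, the maximum over all $a$ and all $b$ of rank $r$ satisfies*
$$\max_{a,b}\ \log\mathcal N(a,b)=n^2\log\lambda_r^2+nr\log 2+o(n^2).\tag{5}$$
*If $r=o(n)$, then (5) also holds for every given $b$, with the maximum taken over $a$ alone.*

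In particular, no choice of the non-zero eigenvalues of $b$, such as a projection or a reflection, improves the exponent at fixed rank.

**Corollary 2 (Formulae with Step Functions).** *Fix $r\ge2$ and let $a,b$ be as in part 2. Suppose that almost everywhere*
$$p(c)=\Psi\big(c;\Theta(f_1(c)),\dots,\Theta(f_M(c))\big),$$
*where $\Theta$ is the Heaviside function, the $f_j$ are affine, and $\Psi$ is real analytic in $c\in\mathcal C$ for each value of its other arguments. Then $M\ge\lambda_r^{2n}e^{-O(n/\log n)}$.*

Indeed, $\mathcal J$ is then a single polynomial on each of the at most $(M+1)^n$ regions cut out by the $f_j$. The corollary places no restriction on integral representations.

Rassart [9] proved that the Littlewood–Richardson coefficients for partitions with at most $n$ parts are polynomial in all three partitions on each cone of a finite complex. Our construction at $r=n$ counts these polynomials.

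**Corollary 3 (Littlewood–Richardson Polynomials).** *The number of distinct polynomials on the maximal cones of this complex is $2^{(9+o(1))n^2}$.*

Coquereaux, McSwiggen and Zuber [4], using an argument of Vergne, listed the hyperplanes on which the additive density can be singular. They noted that the list does not decide which singularities occur. Chamber decompositions were computed in small dimension in [9] and, for Kostka numbers, in [10]. For the Kostant partition function, Gutekunst, Mészáros and Petersen [11] bounded the number of chambers by $2^{n^2}$ and asked whether this exponent is sharp. We know of no earlier determination of the growth of $\mathcal N$ for any $r\geq2$.

The closest counting result is Zuev's theorem [12] that there are $2^{n^2+o(n^2)}$ threshold functions of $n$ variables. It rests on Odlyzko's work on spans of random sign vectors [13], and it has been applied to other wall and chamber structures in [11, 14]. For $r=2$ the walls that we use form a threshold arrangement. For $r\ge3$ they are indexed by walks in a strip, which is the origin of $\lambda_r$. Proposition 8 adapts the method of Zuev and Odlyzko to such families.

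Section 2 derives a formula for $\mathcal J$ and proves (3). Section 3 explains how many walls produce many polynomials. The lower bounds for small and large rank follow in Sections 4 and 5.

We identify diagonal matrices with vectors. We write $[n]=\{1,\dots,n\}$, $x_I$ for a subvector, $\operatorname{tr}x$ for the sum of the entries, and $\epsilon(w)$ for the sign of a permutation. Densities on a hyperplane $\operatorname{tr}x=t$ refer to the measure $\delta(\operatorname{tr}x-t)\,dx$. We arrange $b$ as $(u,0,\dots,0)$ with $u\in\mathbb R^r$.

## 2 The Volume Function and its Singularities

At rank 1 the volume function is a signed sum of products of step functions. For general $b$, these products are replaced by truncated powers. We derive this representation in subsection 2.1 and locate the singularities in subsection 2.2.

### 2.1 Spherical Transform and Truncated Powers

Let $X$ be a set of positive roots $e_j-e_k$, $j<k$. The truncated power $T_X$ is the image of Lebesgue measure on $\mathbb R_+^X$ under $t\mapsto\sum_\alpha t_\alpha\alpha$. We use the following standard properties [15].

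- Its Laplace transform is $1/\Pi(s)$, where $\Pi(s)=\prod_{\alpha\in X}\langle\alpha,s\rangle$. Moreover, $\partial_\alpha T_X=T_{X\setminus\{\alpha\}}$.
- It is supported where all partial sums $y_1+\dots+y_j$ are non-negative.
- If $X$ spans the hyperplane $\operatorname{tr}y=0$, then $T_X$ has a homogeneous density there. This density is polynomial on each region cut out by the hyperplanes $\operatorname{tr}y_Q=0$.

From now on, $X=\{e_j-e_k:j<k,\ b_j\ne b_k\}$, which spans. Following Heckman [16], define
$$F(a,x)=\sum_{w\in S_n}\epsilon(w)\,T_X(wa-x),\qquad\text{so that}\qquad\int F(a,x)e^{\langle x,s\rangle}dx=\frac{\det[e^{a_js_k}]}{\Pi(s)}.\tag{6}$$

If $X$ contains all positive roots, the Harish-Chandra–Itzykson–Zuber integral shows that $F(a,\cdot)$ is proportional to the density of the diagonal of $VaV^\dagger$. For other $X$, it is a derivative of this function. Hence $F(a,\cdot)$ is always supported in $[a_n,a_1]^n$, and the integral in (6) converges for all $s$. By (6), $F(a,\cdot)$ is antisymmetric under the stabiliser $S_b\subset S_n$ of $b$.

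**Lemma 4 (Volume Function).** *Let $\Lambda=\{0\}$ in cases (i) and (ii), and $\Lambda=\{\omega\in2\pi\mathbb Z^n:\operatorname{tr}\omega=0\}$ in case (iii). Then (2) holds with*
$$\mathcal J(c)=\sum_{v\in S_n}\sum_{\omega\in\Lambda}\epsilon(v)\,F(a,vc+\omega-b).\tag{7}$$

*Proof.* Let $\iota=1,1,i$ in the three cases. The spherical functions are
$$\phi(x,s)=\prod_{j=0}^{n-1}j!\ \frac{\det[e^{\iota x_js_k}]}{D(x)\Delta(s)},$$
where $s$ has distinct entries, which are integers in case (iii). They satisfy $\mathbb E\,\phi(c,s)=\phi(a,s)\phi(b,s)$; see [6]. Their integrals determine a compactly supported measure on spectra. This follows from Fourier inversion in case (i), and from the density of symmetric Laurent polynomials in the other two cases.

Applying $\prod_{j<k,\,b_j=b_k}(\partial_j-\partial_k)$ to $D(x)\phi(x,s)$ at $x=b$ gives
$$\phi(b,s)=\mathrm{const}(b)\sum_{v\in S_n}\frac{e^{\iota\langle b,vs\rangle}}{\Pi(vs)}.$$
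We multiply by $\phi(a,s)$ and use (6) at the points $\iota vs$. The result is
$$\phi(a,s)\phi(b,s)=\mathrm{const}(b)\int\frac{D(y)}{D(a)}F(a,y-b)\,\phi(y,s)\,dy.$$
Both $D$ and $\phi(\cdot,s)$ are $\Lambda$-periodic, the first is antisymmetric and the second is symmetric. Folding the integral into $\mathcal C$ yields (7). ∎

In particular, $\mathcal J$ is the same in cases (i) and (ii), a fact going back to Klyachko [17].

**Lemma 5 (Small $a$).** *Given $b$, let $\max_j|a_j|$ be sufficiently small. If $F(a,\cdot)$ has $M$ distinct non-zero polynomial pieces, then $\mathcal N(a,b)\ge M/n!$ in all three cases.*

*Proof.* Formula (7) extends $\mathcal J$ antisymmetrically beyond $\mathcal C$. Take $c=b+x$ with $x\in[a_n,a_1]^n$. By the support property of $F$, only terms with $vb+\omega=b$ contribute. These have $\omega=0$ and $v\in S_b$. Thus $\mathcal J(b+x)=|S_b|\,F(a,x)$, and one of the $n!$ permutations carries a generic point $b+x$ into $\mathcal C$. ∎

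### 2.2 Critical Values and Proof of (3)

We introduce some terminology for points $z=(u,a,c)$ of the space
$$Z=\{z\in\mathbb R^r\times\mathbb R^m\times\mathbb R^m:\operatorname{tr}u+\operatorname{tr}a=\operatorname{tr}c\}.$$
In this subsection $m=n$. A *splitting* is a triple $H=(I,J,K)$ with $I,K\subset[m]$, $|I|=|K|$ and $J\subset[r]$. The empty triple and the full triple are excluded. The *wall* of $H$ is the zero set of
$$\ell_H=\operatorname{tr}a_I+\operatorname{tr}u_J-\operatorname{tr}c_K .$$
The complementary splitting $\bar H$ has the same wall, and no other splitting does. The *height function* of $H$ is
$$h_H(x)=\#\{k\in K:c_k>x\}-\#\{i\in I:a_i>x\},$$
and we put $h=h_H+h_{\bar H}$. In case (iii) we first cut the circle at $e^{ia_1}$. The *oscillation* of a function is its maximum minus its minimum.

Over $\mathcal C$, the map $V\mapsto c$ is smooth and proper. Hence the density is smooth near every regular value, and it is positive at every regular value that is attained. The first part of the next proof is Vergne's argument [4, Prop. 1].

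**Lemma 6 (Critical Values).** *In case (i) or (iii), let $c\in\mathcal C$ be a critical value. Then $\ell_H=0$, modulo $2\pi$ in case (iii), for a splitting with $0<|I|<n$ such that $h_H$ and $h_{\bar H}$ have oscillation at most $|J|$ and $r-|J|$, respectively.*

*Proof.* Write $C=A+B$ or $C=AB$, where $B$ is the matrix conjugated by $V$. At a critical point, $\sum_j\zeta_j\,dc_j=0$ for a non-constant real vector $\zeta$. Let $Y=\sum_j\zeta_jP_j$, where the $P_j$ are the spectral projections of $C$.

Vary $B$ as $e^{itW}Be^{-itW}$ with $W$ Hermitian. First order perturbation theory gives $\operatorname{Tr}W[B,Y]=0$ in case (i) and $\operatorname{Tr}W(BYB^{-1}-Y)=0$ in case (iii). So $Y$ commutes with $B$ and $C$, and therefore with $A$. An eigenspace of $Y$ and its orthogonal complement reduce all three matrices. This defines $H$, and taking traces or determinants gives the condition on $\ell_H$.

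On the first subspace, $A$ and $C$ differ by a matrix of rank $|J|$. By the min–max principle, their numbers of eigenvalues in any interval or arc differ by at most $|J|$. The same argument applies on the complement. ∎

It suffices to prove (3) in cases (i) and (iii). At most $2n^2$ hyperplanes $c_k=a_j$, taken modulo $2\pi$ in case (iii), meet $\mathcal C$. They cut it into at most $(2n^2+1)^n$ cells. In each cell the order of the $2n$ points $a_j,c_k$ is fixed.

Fix a cell. For a splitting as in Lemma 6, consider $g=h_H-h_{\bar H}$. This function changes by $\pm1$ at each of the $2n$ points, and the signs of these changes determine $I$ and $K$. Its oscillation is at most $r$. After a shift, it is therefore a walk of length $2n$ on the path graph with $r+1$ vertices. The adjacency matrix of this graph has norm $\lambda_r$, so there are at most $(r+1)\lambda_r^{2n}$ such walks.

There are $2^r$ choices of $J$ and at most $2n$ relevant multiples of $2\pi$. Thus the critical values in the cell lie on
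$$M\le 2n\,2^r(r+1)\lambda_r^{2n}$$
hyperplanes, which cut it into at most $(M+1)^n$ regions. On each region $\mathcal J$ is smooth and piecewise polynomial, and hence is a single polynomial. This proves (3).

## 3 From Walls to Polynomial Pieces

A spline in one variable can cross several knots and return to the polynomial it started from. A count of walls or regions is therefore not enough for a lower bound. We compute the leading term of each jump in subsection 3.1, and use it to exclude cancellation in subsection 3.2.

### 3.1 Wall Crossing

As a function of $(a,x)$, $F$ is polynomial off the hyperplanes
$$\ell=\operatorname{tr}a_I-\operatorname{tr}x_Q=0,\qquad 0<|I|=|Q|<n.$$
Call $Q$ *connected* if it is a singleton or if $b$ is not constant on it. For such $Q$, define $F(a_I,x_Q)$ by (6), using the roots of $X$ with both indices in $Q$. For a singleton this function equals 1.

The following lemma is the leading term of the known wall crossing formula [18, 19]. We include a proof.

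**Lemma 7 (Jump across a Wall).** *Let $Q$ and $Q^c$ be connected, and let $d$ be the number of roots in $X$ with exactly one index in $Q$. Consider a point on $\ell=0$ that lies on no other such hyperplane. The difference of the polynomials of $F$ on the two sides is $\ell^{d-1}q$, where $q$ is a polynomial and, on the wall near that point,*
$$q=\pm\frac{F(a_I,x_Q)\,F(a_{I^c},x_{Q^c})}{(d-1)!}.\tag{8}$$
*The sign depends only on $X$, $I$ and $Q$. If the right side vanishes identically near the point, then $q=0$.*

*Proof.* Let $\mathcal D$ be the product of the derivatives in $x$ along these $d$ roots. Removing the roots from $X$ factorises $T_X$. Grouping the permutations in (6) then gives
$$\mathcal DF=\sum_{|I'|=|Q|}\pm F(a_{I'},x_Q)\,F(a_{I'^c},x_{Q^c})\,\delta(\operatorname{tr}a_{I'}-\operatorname{tr}x_Q).\tag{9}$$
Near our point only $I'=I$ contributes. In particular, $\mathcal D$ annihilates both polynomials. In linear coordinates that include $\ell$, the operator $\mathcal D$ is $\pm\partial_\ell^d$ plus terms of lower order in $\partial_\ell$.

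If the jump is zero, then (9) vanishes near the point and (8) holds with $q=0$. Otherwise write the jump as $\ell^\nu q$ with $\ell\nmid q$. Since $\mathcal D(\ell^\nu q)=0$, we have $\nu<d$. The most singular term of $\mathcal DF$ is then $\pm\nu!\,q|_{\ell=0}\,\delta^{(d-1-\nu)}(\ell)$. Comparison with (9) gives $\nu=d-1$ and (8), with a right side that is not identically zero. ∎

### 3.2 Counting Pieces near a Point

**Proposition 8 (Product Families of Walls).** *Let $\mathcal G$ be a function on a ball around $z_0$. Suppose it is polynomial on each region of an arrangement of hyperplanes $\langle\xi,z-z_0\rangle=0$, where the $\xi$ are $0/1$ vectors. Assume that the following hold for some $d\geq1$.*

- *(A) Each hyperplane is either* inactive*, meaning that all jumps across it vanish, or* active*, meaning that every jump across it is $\langle\xi,z-z_0\rangle^{d-1}q(z)$ with $q(z_0)\ne0$.*
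- *(B) The powers $\langle\xi,\cdot\rangle^{d-1}$ of the active $\xi$ are linearly independent.*
- *(C) For some division of the coordinates into blocks, the active vectors include a product*
$$\mathcal W=\{\xi_0\}\times S_1\times\dots\times S_L\times S'_1\times\dots\times S'_{L'},\qquad |S'_j|=2 .$$

*Declare some coordinates free and the others fixed. Put $M=\prod_j|S_j|$ and $\sigma=\max_j|S_j|$. Let $e\ge1$ be the affine dimension of the projection of $S_1\times\dots\times S_L$ onto the free coordinates. Let $\kappa$ be a positive integer with $M(2/\sqrt\kappa)^{L'}<1$.*

*Then, for a non-empty open set of values of the fixed coordinates, $\mathcal G$ has at least*
$$\left(\frac{M}{\sigma\,(2e)^\kappa}\right)^{e}\tag{10}$$
*distinct polynomial pieces as a function of the free coordinates.*

*Proof.* **Step 1: Separation.** Consider two regions separated by an active hyperplane, and join them by a generic segment. The difference of their polynomials is the sum of the jumps along the segment, and each hyperplane is crossed at most once. By (A), the Taylor component of degree $d-1$ of this sum at $z_0$ is a non-trivial combination of the powers in (B). So the two polynomials differ.

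**Step 2: Many subspaces.** Call the part of a vector in $S_1\times\dots\times S_L$ its *head*, and the part in $S'_1\times\dots\times S'_{L'}$ its *tail*. We choose $e$ heads in succession so that their free parts are linearly independent.

At each stage, some linear functional of the free coordinates vanishes on the earlier heads but not on all heads. It is either constant on all heads or non-constant on some $S_j$. In both cases it is non-zero on at least $M/\sigma$ heads. So there are at least $(M/\sigma)^e$ sequences.

Fix one sequence, and complete it to $\xi_1,\dots,\xi_e\in\mathcal W$ with independent uniform tails. If $\sum_i\theta_i\xi_i\in\mathcal W$, then $\theta$ is determined by the head of this vector. Hence there are at most $M$ candidates $\theta$, and they do not depend on the tails.

In each tail block choose a coordinate where the two elements of $S'_j$ differ. In that coordinate $\sum_i\theta_i\xi_i$ is a weighted sum of independent fair bits. If $\theta$ has more than $\kappa$ non-zero entries, the Erdős–Littlewood–Offord inequality [20] bounds the probability of each value by $\kappa^{-1/2}$. Such a candidate therefore produces a $0/1$ vector with probability at most $(2/\sqrt\kappa)^{L'}$. By the union bound, we can choose the tails so that no such candidate does.

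With this choice, every element of $\mathcal W$ in the span of the $\xi_i$ is a combination of at most $\kappa$ of them. A subspace of dimension $\kappa$ contains at most $2^\kappa$ vectors with $0/1$ entries. So the span contains at most $(2e)^\kappa$ elements of $\mathcal W$, and it arises from at most $(2e)^{\kappa e}$ sequences. The number of distinct spans is at least (10).

**Step 3: Many regions.** Place the origin at $z_0$. Since the free parts are independent, the annihilator of each span projects onto the whole space of fixed coordinates. Two distinct subspaces with this property have different fibres over a generic point. For generic fixed coordinates, the hyperplanes of $\mathcal W$ thus form an affine arrangement in the free coordinates with at least (10) distinct non-empty intersections.

By Zaslavsky's theorem [21], the number of regions of an arrangement is the sum of the absolute values of its Möbius function over all non-empty intersections. Each term is at least 1. Choose a generic point in every region, and scale all these points, together with the fixed coordinates, into the ball. By Step 1 they carry distinct polynomials in all the variables.

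The points stay in their regions under a small change of the fixed coordinates. Outside a proper algebraic set of such changes, the restrictions of the polynomials remain distinct. ∎

## 4 Perturbations of Small Rank

Rank 2 already shows the mechanism. If $c_1>a_1>\dots>c_m>a_m$, the spectra that interlace with both $a$ and $c$ fill the box $\prod_j[a_j,c_j]$. The volume of a slice of constant trace changes its polynomial whenever the slice passes a vertex. We find the corresponding polytope for general $r$ in subsection 4.1 and construct its walls in subsection 4.2.

### 4.1 Interlacing Chains

Let $b$ have rank $r<n$, and put $m=n-r$. By Lemma 5 and the homogeneity of $F$, it suffices to find a spectrum $\tilde a$ for which $F(\tilde a,\cdot)$ has many pieces. In this section $(u,a,c)$ denotes a variable point of $Z$, with $a,c\in\mathbb R^m$ decreasing. The matrix $b$ enters only through $X$.

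For a large number $R$, put $t_j=2^{r-j}R$ and
$$\tilde a=(t_1,\dots,t_r,a),\qquad x=(t_1-u_1,\dots,t_r-u_r,c).$$
Suppose $(u,a,c)$ stays in a bounded set. The condition on partial sums forces a contributing permutation in (6) to fix $1,\dots,r$ in turn. Hence
$$F(\tilde a,x)=G(u,a,c):=\sum_{w\in S_m}\epsilon(w)\,T_X(u,wa-c).\tag{11}$$

The $t_j$ have distinct subset sums, so the hyperplanes of $F$ that meet this set are the walls $\ell_H=0$. Suppose that $0<|J|<r$ and $0<k=|I|<m$. Then Lemma 7 applies, with
$$d\ge|J|(m-k)+(r-|J|)k,\tag{12}$$
and $d$ depends only on $J$ and $k$. The two factors in (8) are functions of the form (11) in the variables of $H$ and of $\bar H$. We denote them by $G_H$ and $G_{\bar H}$.

**Lemma 9 (Positivity).** *Let $r,m\ge1$. Let $z\in Z$ satisfy $u_1=\dots=u_r$, and let the $2m$ entries of $a$ and $c$ be distinct. If $0\le h\le r$, then $G$ is continuous and positive near $z$. Otherwise $G$ vanishes near $z$.*

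*Proof.* The set $X$ consists of the roots $e_j-e_k$ with $j\le r<k$, together with a set $X'$ of roots with both indices in $[r]$. Write $y\prec y'$ for $y_1'\ge y_1\ge\dots\ge y_m'\ge y_m$.

For each $j\leq r$, the roots of the first kind contribute a kernel $\prod_k\Theta(y^j_k-y^{j-1}_k)$ to $T_X$. Antisymmetrising in $a$ and ordering $y^1,\dots,y^{r-1}$ turns each kernel into $\det[\Theta(y^j_k-y^{j-1}_l)]$. This determinant is almost everywhere the indicator of $y^{j-1}\prec y^j$. Therefore $G$ is the volume of the polytope of all $(y^1,\dots,y^{r-1},\tau)$ with $\tau\in\mathbb R_+^{X'}$ and
$$a=y^0\prec y^1\prec\dots\prec y^r=c,\qquad u=(\operatorname{tr}y^j-\operatorname{tr}y^{j-1})_{j=1}^r+\sum_{\alpha\in X'}\tau_\alpha\alpha .\tag{13}$$

The interlacing inequalities define a partial order on the entries $y^j_k$. The relations it induces between $a$ and $c$ are generated by $c_k\ge a_k\ge c_{k+r}$, which is the condition $0\le h\le r$. If this fails, the polytope is empty near $z$.

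If it holds, it holds strictly. A strictly monotone function on a subset of a finite poset has a strictly monotone extension, so there is a chain with all inequalities strict. The vectors of trace increments of such chains form a non-empty open convex subset of their hyperplane. This subset is the interior of the support in $u$ of the function (11) with $X'=\emptyset$. That function is symmetric in $u$, so the subset contains the constant vector $u$.

We can therefore solve (13) with a strict chain and with all $\tau_\alpha>0$ small. Now $G$ is the fibre volume of a linear map from the polyhedral cone of all $(y^0,\dots,y^r,\tau)$ to $Z$. The linear map is onto $Z$, its fibres in the cone are bounded, and $z$ is the image of an interior point. Hence $G$ is positive and continuous near $z$. ∎

### 4.2 Walks in a Strip and Proof of (4)

The case $r=1$ is trivial. We prove a slightly more general statement. Fix $\rho\ge2$ and let $\rho\le r\le n/2$. Then, for every $b$ of rank $r$,
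$$\log\mathcal N\ge (n-r)^2\log\lambda_\rho^2-O(n^2/\log n)\tag{14}$$
on a non-empty open set of spectra. In this subsection all constants depend only on $\rho$. The choice $\rho=r$ gives (4).

#### Step 1: Splittings from walks

Let $\rho_1=\lfloor\rho/2\rfloor$, $\rho_2=\lceil\rho/2\rceil$ and $J=[\rho_1]$. Place the entries of $a$ and $c$ at the integers $2m,\dots,1$, in the order given by the word
$$c^{\,\rho_2-1}\,(ca)^{m-\rho_2+1}\,a^{\,\rho_2-1}.$$
Choosing $I$ and $K$ amounts to giving each letter the colour 1 (in $H$) or 2 (in $\bar H$). We give colour 2 to the first and the last $\rho_2-1$ letters.

Along the middle part of the word, $h$ alternates between $\rho_2-1$ and $\rho_2$. The colourings of this part correspond bijectively to the $\pm1$ walks $g=h_H-h_{\bar H}$ that start at $o=1-\rho_2$.

Suppose the walk stays in the strip $\{-\rho_2,\dots,\rho_1\}$ and ends at $o$. Since $h_H=(h+g)/2$ and $h_{\bar H}=(h-g)/2$ are integers, we obtain $|I|=|K|$ and
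$$0\le h_H\le\rho_1=|J|,\qquad 0\le h_{\bar H}\le\rho_2\le r-|J|.\tag{15}$$
The strip has $\rho+1$ points, and $o$ is an interior point.

#### Step 2: A large block of large dimension

Consider a block $(ca)^p$, and the walks of length $2p$ from $o$ to $o$ in the strip. Classify them by two statistics within the block, namely $|K|$ and the area $\operatorname{tr}c_K-\operatorname{tr}a_I=\int h_H$. There are $O(p^2)$ classes. Let $S$ be a largest one.

Let $\psi$ be the positive unit eigenvector of the adjacency matrix of the strip, with eigenvalue $\lambda_\rho$. Run the Markov chain from $o$ that moves from $x$ to a neighbour $y$ with probability $\psi_y/(\lambda_\rho\psi_x)$. Every closed walk of length $2p$ has probability $\lambda_\rho^{-2p}$. By the spectral theorem, the return probability is at least $\psi_o^2$. Hence
$$\mathbb P(S)=|S|\,\lambda_\rho^{-2p}\ge \mathrm{const}\cdot p^{-2}.\tag{16}$$

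Let $e_0$ be the affine dimension of the set of indicator vectors of $K$ that arise from $S$. By Gaussian elimination, there are $p-e_0$ letters $c$ whose colour is determined, on $S$, by the colours of the earlier letters $c$.

On the other hand, the position after any step $c$ has a neighbour in the interior of the strip. For $\rho\ge3$ every position has one, and for $\rho=2$ the position is $\pm1$. From an interior point, both colours are available for the next letter $c$. So, given the walk up to one letter $c$, each colour of the next has probability at least some $\eta>0$. The same is true for the first letter. It follows that $\mathbb P(S)\le(1-\eta)^{p-e_0}$. Together with (16), this gives
$$\log|S|\ge p\log\lambda_\rho^2-O(\log p),\qquad e_0\ge p-O(\log p).\tag{17}$$

#### Step 3: A common point of the walls

Set
$$p=\kappa=\lceil\sqrt m\,\rceil,\qquad L'=\lceil 8m/\log m\rceil,\qquad L=\lfloor(m-\rho-2L')/p\rfloor .$$
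Divide the middle part of the word as follows:

- $L$ blocks $(ca)^p$, each coloured by an element of $S$;
- $L'$ blocks $caca$, each coloured $1122$ or $2211$;
- the remaining pairs $ca$, all coloured $22$.

This gives a product family $\mathcal W$ of splittings that satisfy (15). They share the value of $k=|I|$, with $0<k<m$, and the value of $\operatorname{tr}c_K-\operatorname{tr}a_I$. We can thus choose $u$, constant on $J$ and constant on $J^c$, so that $z_*=(u,a,c)\in Z$ lies on all their walls.

Use $(u_1,\dots,u_{r-1},a,-c)$ as coordinates on $Z$. Represent each wall by the splitting that omits $u_r$, so that its coefficient vector has $0/1$ entries. Let $z_0$ be a generic point, close to $z_*$, of the intersection of the walls of $\mathcal W$.

A wall through $z_0$ contains this whole intersection. So it passes through $z_*$, and its form is a combination $\sum_i\theta_i\ell_{H_i}$ with $H_i\in\mathcal W$. The coefficient of $u_j$ in this form is $\sum_i\theta_i$ for $j\in J$ and zero otherwise. The coefficients of the variables $a_i$ add up to $k\sum_i\theta_i$. As the splitting is not empty, $\sum_i\theta_i=1$. Hence every wall through $z_0$ has the same $J$ and $k$, and therefore the same $d$.

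For each of these walls, apply Lemma 9 to $G_H$ and $G_{\bar H}$ at $z_*$. Near $z_*$, their product is either identically zero or continuous and positive. The same is then true near $z_0$, provided $z_0$ is close enough to $z_*$. Every facet of the local arrangement has $z_0$ in its closure, so Lemma 7 gives (A). By (15), all members of $\mathcal W$ are active, which is (C).

It remains to check (B). If $r-\rho_1\ge2$, then (12) gives $d-1\ge2k$. The operator $\prod_{i\in I}\partial_{a_i}\prod_{l\in K}\partial_{c_l}$ does not annihilate $\ell_H^{d-1}$. It does annihilate the corresponding power for every other wall through $z_0$, because that form misses one of the variables.

Otherwise $r=\rho=2$, and the word is $(ca)^m$. An active wall has $h_H,h_{\bar H}\ge0$, which forces $I=K$. Here $d-1\ge m-1\ge k$, and the operator $\prod_{i\in I}\partial_{a_i}$ serves the same purpose.

#### Step 4: The count

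Apply Proposition 8 with $a$ fixed and the other coordinates free. We have $M\le4^m$, while $(2/\sqrt\kappa)^{L'}\le\exp(-2m+o(m))$. So the condition on $\kappa$ holds for large $m$. By (17),
$$e=Le_0=m-O(m/\log m),\qquad\log M\ge m\log\lambda_\rho^2-O(m/\log m).$$
Also $\log\sigma+\kappa\log(2e)=O(\sqrt m\log m)$. The logarithm of (10) is therefore at least $m^2\log\lambda_\rho^2-O(m^2/\log m)$.

By (11), these are pieces of $F(\tilde a,\cdot)$. They persist, and remain distinct, under small changes of all entries of $\tilde a$. Rescaling $\tilde a$ and applying Lemma 5 proves (14), and with it (4).

Finally, let $2\le r\le\varepsilon n$ with $\varepsilon\le1/2$. Use (14) with $\rho=\min(r,\rho_0)$, where $\rho_0$ is a large constant. The lower bound then differs from (3) by at most
$$\big(O(\varepsilon)+\log(4/\lambda_{\rho_0}^2)+o(1)\big)\,n^2,\tag{18}$$
with an absolute constant in $O(\varepsilon)$. This proves the assertion about $r=o(n)$ in part 3 of Theorem 1.

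## 5 Perturbations of Large Rank

When $r$ is proportional to $n$, the strip hardly restricts the walks, but the $2^r$ choices of $J$ affect the leading exponent. To capture them we work with $\mathcal J$ itself.

Take $m=n$ and $b=(u,0,\dots,0)$ with $u_1>\dots>u_r>0$, and regard $\mathcal J$ as a function on $Z$. It is enough to treat case (i). There $\mathcal J$ is homogeneous, and for small $a,b,c$ only $\omega=0$ contributes to (7), so that the three volume functions agree.

### 5.1 Wall Crossing for the Volume Function

Consider a point that lies only on the wall of $H=(I,J,K)$. Put $k=|I|$ and $k_0=k-|J|$, and assume $0\le k_0\le n-r$. A term of (7) can jump there only if $v$ places the entries of $c_K$ in a set of positions $Q$ with $Q\cap[r]=J$. Suppose that these sets $Q$ and their complements are connected.

The terms of (7) are unchanged when the last $n-r$ positions are permuted. We may therefore fix $Q$, at the cost of a factor $\binom{n-r}{k_0}$. After Lemma 7 is applied, the sum over the remaining $v$ factorises. So the jump of $\mathcal J$ is $\ell_H^{d-1}q$, where
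$$d=k(n-k)-k_0(n-r-k_0),\qquad q|_{\ell_H=0}=\mathrm{const}\cdot\mathcal J_H\,\mathcal J_{\bar H}.\tag{19}$$
Here $\mathcal J_H$ and $\mathcal J_{\bar H}$ are the volume functions of the two smaller problems, and the constant is non-zero and independent of the point.

Let $\mathcal N_{n,r}$ be the largest number that bounds $\mathcal N(a,b)$ from below on some non-empty open set of $(u,a)$. For $n\ge2$ we have
$$\mathcal N_{n+1,r+1}\ge\mathcal N_{n,r},\qquad\mathcal N_{n+1,r}\ge\mathcal N_{n,r}.\tag{20}$$
For the first inequality, adjoin generic entries $a_0>a_1$ and $u_0>u_1$. The new volume function vanishes for $c_0>a_0+u_0$, by Weyl's inequality. By (19), every old piece occurs, up to a common factor, as the leading coefficient of a new piece adjacent to this wall. For the second inequality, adjoin $a_{n+1}<a_n$ and a zero of $b$, and use the wall $c_{n+1}=a_{n+1}$. The same argument applies when pieces are counted as polynomials in all the variables.

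### 5.2 Clustered Spectra and Proof of (5)

By (3) and (18), it remains to show that for each $\varepsilon>0$, uniformly in $\varepsilon n\le r\le n$,
$$\log\mathcal N_{n,r}\ge n(2n+r)\log2-o(n^2).\tag{21}$$
Fix $p\ge2$. By (20) we may assume that $n=2pN$ and $r=2pR$, where $2\le R\le N$ and $N$ is large.

We use the solution of Horn's problem in the following form [2]. Weakly decreasing spectra that satisfy the trace identity are attained if and only if
$$\operatorname{tr}c_K\le\operatorname{tr}a_I+\operatorname{tr}b_{J'}$$
for all $(I,J',K)$ in a certain list of triples of proper non-empty index sets of equal size. Every triple in the list satisfies
$$\operatorname{inv}I+\operatorname{inv}J'=\operatorname{inv}K,\qquad\text{where }\operatorname{inv}I=\#\{(i',i):i'<i,\ i'\notin I,\ i\in I\}.\tag{22}$$

#### Step 1: A clustered point inside the Horn cone

Choose an attained triple $(\beta,\alpha,\gamma)\in\mathbb R^R\times\mathbb R^N\times\mathbb R^N$ for the problem of size $N$ and rank $R$, with strictly decreasing entries and $\beta_R>0$. We require that its only rational linear relations are multiples of the trace identity. This is possible because $\gamma$ has a density.

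Repeat every entry $p$ times. The resulting triple is attained by a direct sum. We claim that it satisfies all Horn inequalities strictly.

Suppose that one of them is an equality. By the choice of the triple, there is a $t$ with $0<t<p$ such that $I$ and $K$ contain $t$ indices from each cluster of equal entries, and $J'$ contains $t$ indices from each non-zero cluster. Then
$$\operatorname{inv}I\ge t(p-t)\tbinom N2,\qquad\operatorname{inv}K\le t(p-t)\Big(\tbinom N2+N\Big),\qquad\operatorname{inv}J'\ge t(p-t)(2N-3).$$
The last bound counts only the pairs with $i'$ in one of the first two clusters. For $N\ge4$ these bounds contradict (22). The claim follows, and hence all nearby ordered triples that satisfy the trace identity are attained.

#### Step 2: A common point of the walls

For small $\eta>0$, define $z_*\in Z$ by replacing $\beta_i$, $\alpha_i$ and $\gamma_i$ with the clusters
$$\beta_i+\eta j,\qquad\alpha_i+\eta j,\qquad\gamma_i+(1+R/N)\,\eta j\qquad(j=1,\dots,2p).$$
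Let $S$ be a largest family of $p$-subsets of $[2p]$ with a common sum. Then $|S|\ge2$ and
$$\log_2|S|\ge2p-O(\log p).$$
As for any set of $0/1$ vectors, the affine dimension of $S$ is at least $\log_2|S|$. If a splitting selects an element of $S$ from each of the $2N+R$ clusters, then its wall passes through $z_*$.

Put $\kappa=\lceil\sqrt n\,\rceil$ and $L'=\lceil12n/\log n\rceil$. Define $\mathcal W$ by allowing one element of $S$ in the first cluster of $c$, two elements in each of the next $L'$ clusters of $c$, and all of $S$ in every other cluster. We again use $-c$ in place of $c$. We use the trace identity to eliminate an unselected variable of the first cluster of $c$.

Let $z_0$ be a generic point, close to $z_*$, of the intersection of the walls of $\mathcal W$. As before, the form of any wall through $z_0$ is a combination $\sum_i\theta_i\ell_{H_i}$ with $H_i\in\mathcal W$. It selects $p\sum_i\theta_i$ variables from each cluster. A selected variable of the first cluster of $c$ shows that $\sum_i\theta_i\in\{0,1\}$. Hence every wall through $z_0$ selects exactly $p$ variables from each cluster. In particular, it has $|I|=n/2$.

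For such a wall, both halves of $z_0$ satisfy their trace identities and are close to the triple of Step 1. So both are attained. Neither half lies on a wall of its own problem, since that would give a wall through $z_0$ with $0<|I|<n/2$. Thus $\mathcal J_H$ and $\mathcal J_{\bar H}$ are polynomial near $z_0$. By Lemma 6, both halves are regular values, so neither function vanishes at $z_0$.

By (19), every wall through $z_0$ is active, with
$$d=p^2\big(N^2-(N-R)^2\big)\ge nr/4 .$$
This gives (A) and (C). Each form involves exactly $n+r/2$ variables, which is at most $d-1$ for large $n$. Differentiating once in each of these variables isolates its power, which gives (B).

#### Step 3: The count

We have $M\le8^n$ and $(2/\sqrt\kappa)^{L'}\le\exp(-3n+o(n))$, so Proposition 8 applies. With $c$ free and $(u,a)$ fixed,
$$e\ge\Big(1-O\big(\tfrac{\log p}p\big)-o(1)\Big)n,\qquad\log_2M\ge\Big(1-O\big(\tfrac{\log p}p\big)-o(1)\Big)(2n+r).$$
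The denominator in (10) is $\exp(o(n))$. Letting $n\to\infty$ and then $p\to\infty$ proves (21). This completes the proof of Theorem 1.

*Proof of Corollary 3.* Take $r=n$ and declare all coordinates free. In Step 3 the factor $n$ in the bound for $e$ becomes $3n$. Hence $\mathcal J$ has at least $2^{(9-o(1))n^2}$ pieces as a function of $(a,b,c)$. For $r=n$, the function $F(a,\cdot)$ is symmetric, and (7) reads
$$\mathcal J=\sum_{v,w\in S_n}\epsilon(vw)\,T_X(wa+vb-c).$$

Steinberg's formula [9, eq. (14)] expresses the Littlewood–Richardson coefficient of partitions $a,b,c$ as the same sum, with $T_X$ replaced by Kostant's partition function and with bounded shifts of the arguments. On each region of the hyperplanes $\operatorname{tr}y_Q=0$, that function is a polynomial whose leading part is the polynomial of $T_X$ [15].

Therefore, in each region cut out by the walls, and far from them, the coefficient is a single polynomial. Its component of degree $\binom{n-1}2$ is the piece of $\mathcal J$ on that region. Adding a constant to $a$ and $c$ preserves all walls, so non-negativity of the parts is no restriction. These are the polynomials on Rassart's maximal cones, apart possibly from the zero polynomial, because two polynomials that agree at the lattice points of a translated open cone are equal.

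Their number is at least the number of pieces of $\mathcal J$. It is at most the number of regions cut out by $8^n$ hyperplanes in dimension $3n-1$, which is at most $(8^n+1)^{3n}$. ∎

## 6 Conclusion

We have determined the leading exponent of the largest number of polynomial pieces in the three randomised Horn problems, for every rank. At fixed rank, the singular walls are governed by walks in a strip of $r+1$ points, and the resulting upper bound is attained at leading order for every perturbation. A strip of two points leaves a walk no choice. This accounts for the closed rank-1 formulae of [6], and Corollary 2 shows that formulae of that kind and size do not exist at any fixed higher rank.

Our lower bounds concern the worst case. The spectra $a$ that we construct fill open sets, but they are specially arranged. It would be interesting to find the exponent when $a$ follows a prescribed limiting density.

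A second question concerns the other classical Lie algebras. Forrester and Zhang [8] encountered a very large number of terms already for antisymmetric perturbations of rank 2. We do not know which growth rates replace $\lambda_r$ in that setting.

## References

1. A. Horn, Eigenvalues of sums of Hermitian matrices, *Pacific J. Math.* 12 (1962).
2. W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, *Bull. Amer. Math. Soc.* 37 (2000).
3. J.-B. Zuber, Horn's problem and Harish-Chandra's integrals. Probability density functions, arXiv:1705.01186.
4. R. Coquereaux, C. McSwiggen, J.-B. Zuber, On Horn's problem and its volume function, arXiv:1904.00752.
5. Q. François, P. Tarrago, Positive formula for the product of conjugacy classes on the unitary group, arXiv:2405.06723.
6. J. Zhang, M. Kieburg, P. J. Forrester, Harmonic analysis for rank-1 randomised Horn problems, arXiv:1911.11316.
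7. A. Frumkin, A. Goldberger, On the distribution of the spectrum of the sum of two Hermitian or real symmetric matrices, *Adv. Appl. Math.* 37 (2006).
8. P. J. Forrester, J. Zhang, Co-rank 1 projections and the randomised Horn problem, arXiv:1905.05314.
9. E. Rassart, A polynomiality property for Littlewood–Richardson coefficients, arXiv:math/0308101.
10. S. Billey, V. Guillemin, E. Rassart, A vector partition function for the multiplicities of $\mathfrak{sl}_k\mathbb C$, arXiv:math/0307227.
11. S. C. Gutekunst, K. Mészáros, T. K. Petersen, Root cones and the resonance arrangement, arXiv:1903.06595.
12. Yu. A. Zuev, Asymptotics of the logarithm of the number of threshold functions of the algebra of logic, *Soviet Math. Dokl.* 39 (1989).
13. A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, *J. Combin. Theory Ser. A* 47 (1988).
14. K. Ascher, C. Dubé, D. Gershenson, E. Hou, Enumerating Hassett's wall and chamber decomposition of the moduli space of weighted stable curves, arXiv:1709.03663.
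15. C. De Concini, C. Procesi, *Topics in Hyperplane Arrangements, Polytopes and Box-Splines*, Springer (2011).
16. G. J. Heckman, Projections of orbits and asymptotic behavior of multiplicities for compact connected Lie groups, *Invent. Math.* 67 (1982).
17. A. A. Klyachko, Random walks on symmetric spaces and inequalities for matrix spectra, *Linear Algebra Appl.* 319 (2000).
18. P.-E. Paradan, Jump formulas in Hamiltonian geometry, arXiv:math/0411306.
19. A. Boysal, M. Vergne, Paradan's wall crossing formula for partition functions and Khovanski–Pukhlikov differential operator, arXiv:0803.2810.
20. P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945).
21. T. Zaslavsky, Facing up to arrangements: face-count formulas for partitions of space by hyperplanes, *Mem. Amer. Math. Soc.* 154 (1975).
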